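# Spherical codes and the oracle complexity of an inclusion problem for a strongly convex reachable set

Claude

*Autonomous unpublished manuscript*

Let the reachable set $M(t)\subset\mathbb R^n$ of the system $x'\in Ax+U$, $x(0)=0$, be strongly convex with radius $R$ and accessible only through its support elements. Let $M$ be a known convex compact set and $0<\varepsilon\le R/2$. We ask how many support elements are needed, in the worst case, to distinguish the inclusion $M(t)\subset M$ from its violation by $\varepsilon$. Other computations are not counted.

Up to factors polynomial in $n$ and independent of $\varepsilon$, the answer is the largest size of a spherical code with angle $2\arccos\frac{R}{R+\varepsilon}$. The lower bound holds for randomized methods, for any matrix $A$ and small $t$, and for a suitable smooth, strongly convex $M$. For obtuse angles and large $n$ the answer is exact up to absolute constants. For fixed $\varepsilon/R$, grid methods are worse than the optimal method by a factor exponential in $n$.

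*Keywords:* strong convexity, reachable set, support element, oracle complexity, spherical codes, sphere packing.

## Introduction

Let $n\ge2$, $A\in\mathbb R^{n\times n}$, and let $U\subset\mathbb R^n$ be convex and compact. At time $t>0$ the system $x'\in Ax+U$, $x(0)=0$, has the reachable set
$$M(t)=\int_0^t e^{As}U\,ds .$$
The note [1] poses two questions about a convex compact set $M$: whether $M(t)\cap M=\varnothing$, and whether $M(t)\subset M$. For the first, under strong convexity and smoothness assumptions, it obtains geometric convergence of the gradient projection method from a suitable starting point. For the second it announces an analogous result without listing hypotheses. We determine what any method using the same information about $M(t)$ can achieve for the second question.

We write $B_r(y)$ for a closed Euclidean ball, $S_1$ for the unit sphere, and $s(p,K)=\max_{x\in K}(p,x)$. A nonempty intersection $K$ of balls of radius $R$ is called *strongly convex with radius $R$*. A set $M'+B_r(0)$ with $M'$ convex and compact is called *uniformly smooth with constant $r$*.

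If $K$ is strongly convex with radius $R$ and $p\in S_1$, the maximum defining $s(p,K)$ is attained at a single point $K(p)$, the *support element*. Moreover,
$$K\subset B_R\big(K(p)-Rp\big),\qquad \|K(p)-K(q)\|\le R\|p-q\|\qquad(p,q\in S_1),\tag{1}$$
see [2, Lemma 1.24] and [3, Theorem 4.3.2]. Radii of strong convexity add under Minkowski sums [3] and set-valued integration [4].

**Problem.** A convex compact set $M$ and numbers $R,\varepsilon>0$ are given. An unknown set $K=M(t)$ is strongly convex with radius $R$. One *call* returns $K(p)$ for a chosen $p\in S_1$. Answer "yes" if $K\subset M$, and "no" if $\operatorname{dist}(x,M)\ge\varepsilon$ for some $x\in K$. In the remaining case either answer is allowed.

A gradient projection step makes one call. Let $Q=Q(n,R,\varepsilon)$ be the least number such that, for every $M$, some deterministic method solves the Problem for all such $K$ with at most $Q$ calls. A randomized method is required to succeed with probability at least $2/3$ on each input.

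If $M$ is uniformly smooth with constant $r\ge R$, then $K$ is a summand of $M$, and $s(p,M)-s(p,K)$ is convex in $p$. Gradient methods for problems of inclusion type, under additional assumptions, are developed in [5, 6]. A general approach is to use a grid of directions [7]. In fixed dimension, grids lead to the order $\varepsilon^{-(n-1)/2}$ familiar from polyhedral approximation [8].

Oracle lower bounds for radii and containment of general convex bodies are given in [9, 10]. We borrow the standard idea of hiding a protruding point. Recent lower bounds for strongly convex sets [11, 12] concern the minimization of convex functions. To our knowledge, the available arguments determine $Q$ only up to a factor exponential in $n$.

For $0<d\le2$, let $N_n(d)$ be the largest number of points of $S_1$ with pairwise distances at least $d$. This is the largest size of a spherical code with angle $2\arcsin(d/2)$. We will use the following elementary estimate. A cap of angular radius $\varphi\le\pi/2$ has normalized measure at most
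$$\tfrac12\sin^{n-1}\varphi .\tag{2}$$
It follows by rescaling the integral $\int_{\|x\|\le\sin\varphi}(1-\|x\|^2)^{-1/2}dx$ over $\mathbb R^{n-1}$.

## Main result

From now on $0<\varepsilon\le R/2$, and
$$\theta=2\arccos\frac R{R+\varepsilon},\qquad d=2\sin\frac\theta2,\qquad N=N_n(d),\qquad k=\min\Big\{n+1,\frac{17R}\varepsilon\Big\}.\tag{3}$$

**Theorem 1.** *There is an absolute constant $C$ such that*
$$\frac N{33k}\le Q\le C\,(n\ln n)\,N.\tag{4}$$
*Moreover, fix any matrix $A$ and any $t>0$ with $t\|A\|\le\varepsilon/(64nR)$. The lower bound holds for randomized methods that know $A$ and $t$, on reachable sets $M(t)$ with $0\in U$. It holds for a target $M=M'+B_{\varepsilon/8}(0)$ in which $M'$ is strongly convex with radius $R$.*

Both bounds require a small change of the code distance. Comparisons between codes with different angles are classical, see [13]. We need one that is uniform in the angle.

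**Lemma.** *For $0<\delta\le2$ we have $N_n\big(\delta/(1+\frac1{8n})\big)\le11N_n(\delta)$.*

**Proof.** Let $\|w\|=\tau=1/(4\sqrt n)$. For $u\in S_1$ put
$$\lambda(u)=\frac{1-\tau^2}{\|u-w\|^2},\qquad\psi(u)=w-\lambda(u)(u-w).$$
Direct expansion gives $\|\psi(u)\|=1$ and $\|\psi(u)-\psi(v)\|^2=\lambda(u)\lambda(v)\|u-v\|^2$. If $(u,w)\ge2\tau^2$, then
$$\lambda(u)\ge\frac{1-\tau^2}{1-3\tau^2}\ge1+\frac1{8n}.$$

Take $w=\tau\omega$ with $\omega$ uniform on $S_1$. The variable $\xi=(u,\omega)^2$ has $\mathbb E\xi=1/n$ and $\mathbb E\xi^2\le3/n^2$. By the Paley–Zygmund inequality, $\xi\ge1/(4n)$ with probability at least $3/16$. By symmetry, $(u,w)\ge2\tau^2$ with probability at least $3/32>1/11$.

Hence, for some $w$, at least one eleventh of a given code satisfies this inequality. Apply $\psi$ to that part. ∎

**Proof of Theorem 1.** Steps 1–3 give the lower bound, and Steps 4–6 the upper bound.

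*Step 1. A body built from a code.* Put
$$\eta=\frac\varepsilon{8n},\quad r=\frac\varepsilon8,\quad a=\frac{R+\varepsilon}2,\quad R_1=R-\eta,\quad R_2=R-2\eta,\quad\rho=R_1-r,\quad G=4a^2-R_2^2 .$$
Then $a\le3R/4<\rho$ and $G\ge2R\varepsilon$. The number $d_1=\sqrt G/a<2$ satisfies
$$\frac{d_1^2}{d^2}=\frac{(\varepsilon+2\eta)(2R+\varepsilon-2\eta)}{\varepsilon(2R+\varepsilon)}\le1+\frac1{4n}\le\Big(1+\frac1{8n}\Big)^2 .$$
By the Lemma there are $L\ge\max\{2,N/11\}$ unit vectors $u_j$ with pairwise distances at least $d_1$. Set $x_j=au_j$ and $y_j=-au_j$. For $i\ne j$,
$$\|x_j-y_j\|^2=R_2^2+G,\qquad\|x_j-y_i\|\le R_2,\qquad\|x_i-x_j\|^2=\|y_i-y_j\|^2\ge G.\tag{5}$$
Define
$$D=\bigcap_{i=1}^LB_\rho(y_i),\qquad y(p)=D(p)-\rho p .$$
Say that $p\in S_1$ *exposes* the index $j$ if $\|x_j-y(p)\|>R_2$.

*Step 2. A direction exposes at most $k$ indices.* Let $z=D(p)$. The origin is interior to all the balls defining $D$. The multiplier rule and Carathéodory's theorem for cones therefore give
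$$z-y(p)=\rho p=\sum_i\lambda_i(z-y_i),\qquad\lambda_i\ge0.\tag{6}$$
Here at most $n$ of the $\lambda_i$ are positive, and $\|z-y_i\|=\rho$ for those indices. By the triangle inequality, $\Lambda=\sum\lambda_i\ge1$.

Put $E_j=\|x_j-z\|^2+\rho^2-R_2^2$. Whenever $\|z-w\|=\rho$, we have
$$\|x_j-w\|^2-R_2^2=E_j+2(x_j-z,z-w).$$
Apply this to $w=y(p)$ and to the points $y_i$ with $\lambda_i>0$. Then (5) and (6) yield
$$\|x_j-y(p)\|^2-R_2^2=\sum_i\lambda_i\big(\|x_j-y_i\|^2-R_2^2\big)-(\Lambda-1)E_j\le\lambda_jG-(\Lambda-1)E_j .$$

By (5), at most one index has $\|x_j-z\|^2<G/4$. Also $R_2^2-\rho^2\le2Rr\le G/8$, so every other index has $E_j\ge G/8$. Thus, with at most one exception, each exposed index satisfies
$$\lambda_j>(\Lambda-1)/8\ge0.\tag{7}$$
In particular, at most $n+1$ indices are exposed.

Now let $S=\Lambda-\max_i\lambda_i$. Then $\sum_{i<l}\lambda_i\lambda_l\ge\Lambda S/2$, and squaring (6) gives
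$$\rho^2(\Lambda^2-1)=\sum_{i<l}\lambda_i\lambda_l\|y_i-y_l\|^2\ge G\Lambda S/2 .$$
Since $\Lambda^2-1\le2\Lambda(\Lambda-1)$, we obtain $\Lambda-1\ge\varepsilon S/(2R)$. So (7) implies $\lambda_j>\varepsilon S/(16R)$. Apart from the index of a largest multiplier, at most $16R/\varepsilon$ indices can satisfy this. Hence at most $2+16R/\varepsilon\le17R/\varepsilon$ indices are exposed.

*Step 3. The control systems.* The set $K_0=D+B_r(0)$ is strongly convex with radius $R_1$, and $K_0(p)-R_1p=y(p)$. For $j\ge1$, let $K_j$ be the intersection of all balls of radius $R_1$ containing $K_0\cup\{x_j\}$. The balls $B_{R_1}(y_i)$, $i\ne j$, are among them. In particular, $K_j\subset B_{2R}(0)$ for all $j\ge0$.

If $\|x_j-y(q)\|\le R_1$, then $K_0\subset K_j\subset B_{R_1}(y(q))$ by (1). Consequently,
$$\|x_j-y(q)\|\le R_1\quad\Longrightarrow\quad K_j(q)=K_0(q).\tag{8}$$

Let $M_j(t)$ be the reachable set for $U_j=K_j/t\ni0$, and take
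$$M=K_0+B_{\eta/2}(0)=\big(D+B_{\eta/2}(0)\big)+B_{\varepsilon/8}(0).$$
This target has the stated form. Put $\tau=t\|A\|\le\eta/(8R)$.

An invertible matrix $T$ maps a ball of radius $R_1$ to an ellipsoid that is strongly convex with radius $R_1\|T\|^2\|T^{-1}\|$. Since $R_1e^{3\tau}\le R$, the sets $e^{As}U_j$, $0\le s\le t$, are strongly convex with radius $R/t$. Hence every $M_j(t)$ is strongly convex with radius $R$.

Next, $\|e^{As}-I\|\le2\tau$, so $e^{As}$ moves each point of $K_j$ by at most $\eta/2$. It follows that $M_0(t)\subset M$. For $j\ge1$, the set $M_j(t)$ contains a point within $\eta/2$ of $x_j$. That point is at distance at least $\varepsilon$ from $M$, because $M\subset B_{R-\eta/2}(y_j)$ and $\|x_j-y_j\|=R+\varepsilon$. So the required answer is "yes" for $j=0$ and "no" for $j\ge1$.

The support elements are
$$M_j(t)(p)=\frac1t\int_0^te^{As}K_j(p_s)\,ds,\qquad p_s=\frac{e^{A^Ts}p}{\|e^{A^Ts}p\|}.$$
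We have $\|p_s-p\|\le4\tau$, and so $\|y(p_s)-y(p)\|\le8R\tau\le\eta$ by (1). If $p$ does not expose $j$, then (8) applies to every $p_s$, and $M_j(t)(p)=M_0(t)(p)$.

Run a randomized method with at most $q$ calls on $M_0(t)$. Unless one of its calls exposes $j$, the run on $M_j(t)$ with the same random choices is identical. The probabilities of "yes" on these two inputs differ by at least $1/3$, so each $j$ is exposed with probability at least $1/3$. Summing over $j$ and using Step 2, we get $qk\ge L/3\ge N/33$.

*Step 4. Cells of possible violations.* We now construct a deterministic method. Whenever a call returns a point outside $M$, it stops and answers "no".

Make one arbitrary call. If the method has not stopped, then $K$ meets $M$, and (1) gives a ball $B_R(c)\supset K$. By convexity, if $K$ has a point at distance at least $\varepsilon$ from $M$, then $K$ meets
$$X=\{x\in B_R(c):\operatorname{dist}(x,M)=\varepsilon\}.$$
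For $x\in X$ let $p(x)=(x-P_Mx)/\varepsilon$, where $P_M$ is the metric projection. Then
$$(p(x),x)=s(p(x),M)+\varepsilon,\qquad(p(x),x'-x)\le0\quad(x,x'\in X).\tag{9}$$

Put $\sigma=d/(45n)$. We partition $X$ by Dudley's construction [8]. By (9), the map $\Phi(x)=x+Rp(x)$ satisfies
$$\|\Phi(x)-\Phi(x')\|^2\ge\|x-x'\|^2+R^2\|p(x)-p(x')\|^2 .$$
The point $\Phi(x)$ belongs to the convex set $W=(M+B_{R+\varepsilon}(0))\cap B_{2R}(c)$, and $p(x)$ is an outer normal there. Following this normal to the sphere $\partial B_{2R}(c)$, we find a point $\hat x$ with $P_W\hat x=\Phi(x)$.

This sphere can be partitioned into at most $N_n(\sigma/4)$ sets of diameter at most $R\sigma$. Group the points $x$ according to the set containing $\hat x$. Since $P_W$ is nonexpansive, this splits $X$ into at most $N_n(\sigma/4)$ nonempty *cells*, within each of which
$$\|x-x'\|\le R\sigma,\qquad\|p(x)-p(x')\|\le\sigma .$$

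Choose a point $x_i$ in each cell $X_i$; the notation of Steps 1–3 is no longer in use. Put
$$p_i=p(x_i),\qquad H_i=\{y:(p_i,x_i-y)\ge R+\varepsilon\},\qquad\varepsilon'=\varepsilon-R\sigma^2 .$$
Since $d^2\le8\varepsilon/R$, we have $\varepsilon'>0$. For $x\in X_i$, (9) gives $(p_i,x_i-x)\le(p_i-p(x),x_i-x)\le R\sigma^2$. Hence
$$\|x-y\|\ge R+\varepsilon'\qquad(x\in X_i,\ y\in H_i).\tag{10}$$

If a call at $p_i$ returns a point of $M$, then $y=K(p_i)-Rp_i$ lies in $H_i$, and $K\subset B_R(y)$. The method then deletes all cells disjoint from this ball. By (10), these include $X_i$. When no cell remains, $K\cap X=\varnothing$ and the method answers "yes". It remains to choose the calls.

*Step 5. Cells that do not delete one another give a code.* Suppose points $y_i\in H_i$, $i\in I$, are such that $B_R(y_i)$ meets $X_j$ for all distinct $i,j\in I$. We claim that $|I|\le11N$.

Fix $i\ne j$, and choose $x_i'\in X_i\cap B_R(y_j)$ and $x_j'\in X_j\cap B_R(y_i)$. The vectors $b_i=x_i'-y_i$ and $b_j=x_j'-y_j$ have length at least $R+\varepsilon'$, while
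$$\|b_i+b_j\|=\|(x_i'-y_j)+(x_j'-y_i)\|\le2R .$$
Their unit directions $e_i,e_j$ satisfy
$$(b_i+b_j,e_i+e_j)=\tfrac12\big(\|b_i\|+\|b_j\|\big)\|e_i+e_j\|^2 .$$
Therefore $\|e_i+e_j\|\le2R/(R+\varepsilon')$, and
$$\|e_i-e_j\|^2\ge4-\frac{4R^2}{(R+\varepsilon')^2}\ge d^2-8\sigma^2 .$$
In particular, $\|e_i-e_j\|\ge d-3\sigma$.

The vector $v_i=(x_i-y_i)/\|x_i-y_i\|$ does not depend on $j$. Both $b_i$ and $x_i-y_i$ lie outside $B_R(0)$, and they differ by at most $R\sigma$. Projecting onto that ball gives $\|v_i-e_i\|\le\sigma$. Thus
$$\|v_i-v_j\|\ge d-5\sigma=d\Big(1-\frac1{9n}\Big)\ge\frac d{1+\frac1{8n}},$$
and the Lemma proves the claim.

*Step 6. The choice of calls.* We use a greedy rule, as in halving arguments for query learning [14]. Suppose $m$ cells remain. For each of them, choose $y_i\in H_i$ to minimize the number $\ell_i$ of remaining cells disjoint from $B_R(y_i)$. These points need not be consistent with any single set $K$. Let $\ell=\max\ell_i\ge1$.

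Join distinct $i,j$ by an edge if $B_R(y_i)$ misses $X_j$ or $B_R(y_j)$ misses $X_i$. This graph has at most $m(\ell-1)$ edges. By Turán's theorem it has an independent set of size at least $m/(2\ell-1)$. Step 5 then gives $\ell\ge m/(22N)$.

Call at a direction $p_i$ with $\ell_i=\ell$. Whatever the reply, the method either stops or deletes at least $\max\{1,m/(22N)\}$ cells. After $\lceil22N\ln(N_n(\sigma/4)/N)\rceil$ such calls at most $N$ cells remain, and $N$ further calls suffice. Finally, $\sigma/4=d/(180n)$, so iterating the Lemma gives
$$\ln\frac{N_n(\sigma/4)}N\le\Big\lceil\frac{\ln(180n)}{\ln(1+\frac1{8n})}\Big\rceil\ln11=O(n\ln n).\qquad∎$$

Theorem 1 transfers bounds in both directions between the Problem and spherical codes. Let $\Delta_m$ be the largest density of a packing of equal balls in $\mathbb R^m$.

**Corollary 1.**

*(a) For $\varepsilon=(2/\sqrt3-1)R$, the ratio of $Q$ to the kissing number of $\mathbb R^n$ lies between a positive absolute constant and $Cn\ln n$.*

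*(b) There are absolute constants $c_1,c_2>0$ such that, for each $n$ and all $\varepsilon/R$ small enough in terms of $n$,*
$$\frac{c_1}{\sqrt n}\le\frac Q{\Delta_{n-1}\,\big(R/(2\varepsilon)\big)^{(n-1)/2}}\le c_2\,n^{3/2}\ln n .$$

*(c) Let $0<r<R$, $\varepsilon\le(R-r)/2$ and $A=0$. For a suitable strongly convex target that is uniformly smooth with constant $r$, the randomized lower bound in (4) holds with $R-r$ in place of $R$ in (3).*

**Proof.** In (a) we have $\theta=\pi/3$.

For (b), let $\kappa_m$ be the volume of the unit ball in $\mathbb R^m$. The best-packing asymptotics on the sphere [15] state that, for fixed $n$,
$$N\sim\Delta_{n-1}\frac{n\kappa_n}{\kappa_{n-1}}\Big(\frac d2\Big)^{1-n}\qquad(d\to0).$$
Here $d/2\sim\sqrt{2\varepsilon/R}$, and $n\kappa_n/\kappa_{n-1}$ is of order $\sqrt n$. Now use (4).

For (c), carry out Steps 1–3 with radius $R-r$, and add $B_r(0)$ to the target and to every $K_j$. This adds the known vector $rp$ to each reply and preserves the differences $s(p,K_j)-s(p,M)$. ∎

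By (c), for fixed $n$ and any $r<R$, at least a constant times $\varepsilon^{-(n-1)/2}$ calls are needed. So the assumptions that [1] places on the sets in the intersection problem do not allow any method to decide inclusion in $O(\ln(1/\varepsilon))$ calls. This does not conflict with convergence from a suitably chosen starting point.

If $\theta<\pi/2$, the caps of radius $\theta$ about a maximal code cover $S_1$. Then $N\ge2\sin^{1-n}\theta$ by (2), so $Q$ is exponential in $n$. For obtuse angles the polynomial gap in (4) can be removed.

**Theorem 2.** *Let $(\sqrt2-1)R<\varepsilon\le R/2$ and $\gamma=\frac12(1+\varepsilon/R)^2-1$. Then $Q\le2+280/\gamma$ in every dimension. If $n\ge1/\gamma$, then $Q$, $N$ and $1/\gamma$ agree up to absolute constant factors.*

The method combines enclosing balls, as in [16, 17]. A restarted potential gives the order $1/\gamma$.

**Proof.** Rescale so that $R=1$. We maintain a point $m$ and a number $V\ge0$ such that
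$$\|x-m\|^2+V\le1\qquad(x\in K).\tag{11}$$
By (1), one call gives such a pair with $V=0$. Put
$$F=F(m)=1+\max_{p\in S_1}\big[(p,m)-s(p,M)\big],\qquad g=F^2-V .$$
If $F+\sqrt{1-V}<1+\varepsilon$, then by (11) every point of $K$ is at distance less than $\varepsilon$ from $M$, and we answer "yes". Otherwise $F>0$ and $F^2+1-V\ge(1+\varepsilon)^2/2$, that is, $g\ge\gamma$.

In that case, call at a direction $p$ attaining the maximum. If $K(p)\notin M$, answer "no". If $K(p)\in M$, the vector $v=m-K(p)+p$ satisfies $(p,v)\ge F$ and $\|v\|\le2$. In particular, $g\le4$. For any $\alpha\in[0,1]$, the update
$$m^+=m-\alpha v,\qquad V^+=(1-\alpha)V+\alpha(1-\alpha)\|v\|^2$$
preserves (11). Indeed, the new inequality is a convex combination of (11) and $\|x-(m-v)\|^2\le1$.

To choose $\alpha$, divide the run into phases. Let $m_0,V_0,F_0,g_0$ be the values at the start of the current phase. A new phase starts whenever the stopping test fails and $g\le\frac34g_0$. Set
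$$e=m-m_0,\qquad h=V-V_0-\|e\|^2+g_0/2,\qquad\alpha=h/16 .$$
At the start of a phase $h=g_0/2>0$, and $h\le3$ at every update. We show that $h$ increases within a phase, so that $\alpha$ is admissible.

The definition of $F_0$ gives $(p,e)\ge F-F_0$. Hence $\|v+e\|+F_0\ge2F>0$, and so $\|v+e\|^2\ge2F^2-F_0^2$. It follows that
$$\|v+e\|^2-\|e\|^2-V\ge h+2g-\tfrac32g_0\ge h .$$
Expanding the update, we get
$$h^+-h=\alpha\big(\|v+e\|^2-\|e\|^2-V\big)-2\alpha^2\|v\|^2\ge\alpha h-8\alpha^2=h^2/32 .$$
Thus $1/h-1/h^+\ge1/(32+h)\ge1/35$, and a phase has at most $70/g_0$ updates.

The successive values of $g_0$ are at least $\gamma$, and each is at most $3/4$ of the previous one. So there are at most $280/\gamma$ updates in total. Only the first call and possibly the last are not followed by an update.

Finally, $\cos\theta=-\gamma/(1+\gamma)$. The inequality $\|\sum u_i\|^2\ge0$ for a code gives $N\le2+1/\gamma$. For $n\ge1/\gamma$, a regular simplex with $\lfloor1/\gamma\rfloor+1$ vertices gives $N\ge1/\gamma$. Since $k\le17/(\sqrt2-1)$, Theorem 1 completes the proof. ∎

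We next compare the optimal method with two usual approaches: using a grid, and approximating the reachable set before comparing it with $M$. Put $\mu=1+\varepsilon/R$ and define $\varphi\in(0,\pi/2)$ by $\cos\varphi=(3-\mu^2)/(2\mu)$.

**Theorem 3.** *Let $A=0$, and let $K=tU$ range over all strongly convex sets with radius $R$. Each of the following tasks requires at least $\frac23\sin^{1-n}\varphi$ calls, even for randomized methods:*

*(a) solving the Problem for $M=B_R(0)$ when all directions are chosen before any reply is seen;*

*(b) finding, adaptively, a set at Hausdorff distance less than $\varepsilon/2$ from $K$.*

**Proof.** Let $a=(R+\varepsilon)/2$, $B=B_{R/2}(0)$ and $\omega\in S_1$. Put $K_-=B\cap B_R(-a\omega)$. Let $K_+$ be the intersection of all balls of radius $R$ containing $B\cup\{a\omega\}$.

If $(p,\omega)\le\cos\varphi$, then $\|a\omega+\frac R2p\|\le R$. This means both that $\frac R2p\in K_-$ and that $K_+\subset B_R(-\frac R2p)$. Hence $K_-(p)=K_+(p)=B(p)$ outside the cap of radius $\varphi$ about $\omega$.

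In (a), the set $K_-+a\omega$ lies in $M$, whereas $K_++a\omega$ contains $(R+\varepsilon)\omega$. So some chosen direction must lie in the cap with probability at least $1/3$.

In (b), we have $s(\omega,K_+)-s(\omega,K_-)\ge\varepsilon$, so no output is correct for both sets. So the run on $B$ must make a call in the cap with probability at least $1/3$.

In both cases the distribution of the directions considered does not depend on $\omega$. Average over $\omega$ and apply (2). ∎

**Corollary 2.** *Fix $\varepsilon/R\in(0,1/2]$ and let $n\to\infty$. Each task in Theorem 3 needs at least $2^{0.03n-o(n)}Q$ calls. If $\varepsilon\le(2/\sqrt3-1)R$, then $0.03$ can be replaced by $0.099$.*

**Proof.** A computation gives
$$\sin^2\varphi=(1-\cos\theta)\,\frac{9-\mu^2}8 .$$
For $\theta\le\pi/3$, use the Kabatiansky–Levenshtein bound $N\le(1-\cos\theta)^{-n/2}2^{-0.099n+o(n)}$ [18].

For $\pi/3<\theta<\pi/2$, use Rankin's bound $N\le(1-\cos\theta)^{-n/2}2^{o(n)}$ [19] together with $(9-\mu^2)/8\le23/24$.

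For $\theta\ge\pi/2$, we have $N\le2n$ [19] and $\sin^2\varphi\le15/16$.

Since $\frac12\log_2\frac{24}{23}>0.03$, the claim follows in each case from (4). ∎

The upper bounds count calls only, and we do not claim that the choice in Step 6 can be computed efficiently. Whether the polynomial gap in (4) can be closed for $\theta\le\pi/2$ remains open.
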